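# Kernel confidence intervals for a density that are exact in the local Poisson limit

Claude

*Autonomous unpublished manuscript*

## Summary

The coverage error of a kernel confidence interval for a density value $f(x)$ contains a series in powers of $(nh)^{-1}$ whose coefficients depend on the kernel. We ask whether some kernel makes the whole series vanish. For empirical likelihood even the first term cannot be removed. However, with one explicit kernel, the Wald interval with plug-in variance has exactly nominal coverage in the Poisson limit obtained by holding $nh$ fixed, for every $nh$ and every level. Among chi-squared intervals based on a discrepancy between the estimate and the hypothesised value, this is the only exact choice, up to rescaling and rearrangement of the kernel. The proof rests on a characterisation of the normal and inverse Gaussian distributions. If $f$ is bounded, and positive and twice continuously differentiable near $x$, the coverage error for a sample of size $n$ is $O(n^{-1}+h+nh^3)$, however small $nh$ is. For every $k$ we also construct a smooth, compactly supported kernel for which a Wald-type interval has error $O\{(nh)^{-k}+nh^5+h^2\}$.

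*Some key words:* Bartlett correction; Coverage accuracy; Density estimation; Effective sample size; Empirical likelihood; Inverse Gaussian distribution; Wilks' theorem.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent with density $f$, and that $f(x)$ is estimated by
$$\hat f(x)=(nh)^{-1}\sum_{i=1}^nK\{h^{-1}(x-X_i)\}.$$
Write $\rho_j=\int K^j$. A confidence interval for $f(x)$ needs a small bandwidth $h$ to control the bias. The effective sample size $nh$ is then small, and the normal approximation suffers.

Chen (1996) argued that undersmoothing is in conflict with explicit variance estimation, and proposed empirical likelihood, which needs no variance estimate. Building on the expansions of Hall (1991), he found that its coverage error contains, besides the squared bias, a term proportional to
$$\{nhf(x)\}^{-1}\bigl(\tfrac12\rho_4\rho_2^{-2}-\tfrac13\rho_3^2\rho_2^{-3}\bigr).\tag{1}$$
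A Bartlett correction reduces this term to $O\{(nh)^{-2}\}$.

In most problems a Bartlett factor is determined by the population. The moments in (1) are chosen by the statistician, and so are those in the higher terms. It is therefore natural to ask whether the choice of kernel can replace the correction, perhaps to all orders. For empirical likelihood it cannot: since $\rho_3^2\le\rho_2\rho_4$, the bracket in (1) is at least $\rho_4/(6\rho_2^2)$. Nor can it for the estimator studentised by the sample variance. There the coefficient of $(nh)^{-1}$, given by Calonico, Cattaneo & Farrell (2018, Theorem 1), is a nonzero polynomial in the normal quantile for every kernel.

We show that the answer is positive for the simplest interval, in which $f(x)$ in the asymptotic variance is replaced by $\hat f(x)$. With a suitable kernel this interval is exact in the Poisson limit at every effective sample size. Thus the conflict between undersmoothing and variance estimation, as far as two-sided coverage is concerned, can be removed by the kernel.

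The construction combines two classical facts. One is the representation of an infinitely divisible variable as a sum over a Poisson process (Ferguson & Klass, 1972), and the other is the chi-squared property of the inverse Gaussian distribution (Shuster, 1968). Most of the work lies in the converse and in the passage to a sample of fixed size.

The closest results to our converse that we know are the characterisations of the normal, gamma and inverse Gaussian families by exactness of the renormalised saddlepoint density (Daniels, 1980; Blæsild & Jensen, 1985), and by coincidence of two-sided tests (Bar-Lev, Bshouty & Letac, 2002; Bar-Lev & Hoessly, 2026). Our hypothesis concerns only the sum of two tail probabilities under a single distribution, and the statistic is not assumed to be a likelihood ratio.

The kernel is introduced in § 2 and shown to be unique in § 3. Coverage for fixed $n$ is studied in § 4, and compactly supported kernels in § 5. A numerical comparison is made in § 6. The longer proofs are in the Appendices.

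## 2. Exact coverage in the local Poisson model

Throughout, $K$ is integrable and $\rho_1=\rho_2=1$. For a square-integrable kernel the second equality only fixes the scale of $h$. Let $\alpha\in(0,1)$ be the nominal coverage and let $z>0$ satisfy $\mathrm{pr}(\chi_1^2\le z^2)=\alpha$. Put
$$S=nh\hat f(x),\qquad \lambda=nhf(x).$$
The Wald interval $W_\alpha$ has endpoints $\hat f(x)\pm z\{\hat f(x)/(nh)\}^{1/2}$. It covers $f(x)$ if and only if $(S-\lambda)^2\le z^2S$. This means that $y_-\le S\le y_+$, where
$$y_+^{1/2}-y_-^{1/2}=z,\qquad (y_+y_-)^{1/2}=\lambda.\tag{2}$$

Let $n\to\infty$ with $\lambda>0$ fixed. If $f$ is bounded, and continuous at $x$, dominated convergence shows that $S$ converges in distribution to a variable $S_\lambda$ with
$$E(e^{i\xi S_\lambda})=\exp\{\lambda\psi_K(\xi)\},\qquad \psi_K(\xi)=\int\{e^{i\xi K(u)}-1\}\,du .$$
This variable is the sum of $K$ over a Poisson process of rate $\lambda$. We call it the local Poisson model. It retains the effect of a small effective sample size, and has no bias.

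Define the symmetric kernel $K_*$ by
$$K_*(u)=a^2,\quad\text{where } a>0 \text{ solves}\quad |u|=a^{-1}\phi(a)-1+\Phi(a).\tag{3}$$
Here $\phi$ and $\Phi$ are the standard normal density and distribution function. The kernel decreases in $|u|$ and has a logarithmic peak at zero. It satisfies $K_*(u)\le(2\pi u^2)^{-1}$, with asymptotic equality as $|u|\to\infty$.

**Theorem 1.** *The kernel $K_*$ has $\rho_1=1$ and $\rho_j=1\times3\times\cdots\times(2j-3)$ for $j\ge2$. In the local Poisson model with this kernel, $(S_\lambda-\lambda)^2/S_\lambda$ is exactly $\chi^2_1$ for every $\lambda>0$.*

*Proof.* Differentiation of (3) shows that the image of Lebesgue measure under $K_*$ has density
$$\nu(y)=(2\pi)^{-1/2}y^{-3/2}e^{-y/2}\qquad(y>0).$$
Since $y\nu(y)$ is the $\chi_1^2$ density, the $\rho_j$ are as stated. For the same reason $\psi=\psi_{K_*}$ has derivative $i(1-2i\xi)^{-1/2}$, so that
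$$\psi(\xi)=1-(1-2i\xi)^{1/2}.$$
Thus $S_\lambda$ is inverse Gaussian; we denote it by $S^*_\lambda$. Its density is $\lambda y^{-3/2}\phi\{(y-\lambda)y^{-1/2}\}$ and its distribution function is
$$G_\lambda(y)=\Phi\{(y-\lambda)y^{-1/2}\}+e^{2\lambda}\Phi\{-(y+\lambda)y^{-1/2}\}.\tag{4}$$
By (2), $(y+\lambda)y^{-1/2}$ takes the same value at $y_-$ and $y_+$. Hence $G_\lambda(y_+)-G_\lambda(y_-)=\Phi(z)-\Phi(-z)=\alpha$, which is Shuster's identity. $\square$

The two tails are not separately exact, but their errors cancel.

## 3. Uniqueness

Many other intervals can be built from $\hat f(x)$. Call $d:\mathbb R\to[0,\infty]$ a *discrepancy* if it vanishes at zero and nowhere else, is nonincreasing on $(-\infty,0]$, and is nondecreasing on $[0,\infty)$. It defines the confidence set
$$\bigl[\theta>0:\ nh\theta\,d\{\hat f(x)/\theta-1\}\le z^2\bigr].$$
The Wald interval has $d_*(t)=t^2/(1+t)$ for $t>-1$. The score, square root and Poisson likelihood intervals correspond to
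$$t^2,\qquad 4\{(1+t)^{1/2}-1\}^2,\qquad 2\{(1+t)\log(1+t)-t\}.$$
We call the pair $(K,d)$ *exact* if $\lambda d(S_\lambda/\lambda-1)$ is $\chi^2_1$ for all $\lambda>0$.

To find the exact pairs we use a general result on sample means, proved in Appendix 1. It assumes no smoothness of $d$ or of the distribution.

**Theorem 2.** *Let $\bar Z_m$ be the mean of $m$ independent copies of a variable $Z$ with mean $0$ and variance $1$. Suppose that, for some discrepancy $d$, the variable $m\,d(\bar Z_m)$ is $\chi_1^2$ for every $m\ge1$. Then the cumulant generating function $\Lambda$ of $Z$ is finite near zero, where it satisfies*
$$\Lambda''(s)=(1-2bs)^{-3/2}$$
*for some real $b$. Thus $Z$ is normal or is an affine function of an inverse Gaussian variable.*

In particular, consider the likelihood ratio test of one interior parameter value in a one-parameter natural exponential family. If Wilks' theorem is exact at that value for all sample sizes, the family is normal or inverse Gaussian up to an affine transformation.

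**Corollary.** *The pair $(K,d)$ is exact if and only if $d=d_*$ on $(-1,\infty)$ and $K$ is a rearrangement of $K_*$. The latter means that $K\ge0$ almost everywhere and that $\{K>y\}$ and $\{K_*>y\}$ have equal measure for all $y>0$.*

*Proof.* Rearrangement does not change $\psi_K$, so sufficiency is Theorem 1.

For necessity, apply Theorem 2 to $Z=S_1-1$, for which $\Lambda''(s)=\int K^2e^{sK}$. If $U$ has density $K^2$, it follows that $K(U)$ is distributed as $b\chi_3^2$. As $K(U)\ne0$ almost surely, $b\neq0$. Moreover
$$1=\int K=E\{1/K(U)\}=1/b.$$
The $\chi^2_3$ density is $y^2\nu(y)$, so $K$ is a rearrangement of $K_*$.

Now $S_\lambda/\lambda-1$ has density proportional to $(1+t)^{-3/2}\exp\{-\lambda d_*(t)/2\}$ on $t>-1$. For $\eta>0$, exactness of both $d$ and $d_*$ gives
$$\int_{d_*\le\eta<d}(1+t)^{-3/2}e^{\lambda(\eta-d_*)/2}\,dt=\int_{d\le\eta<d_*}(1+t)^{-3/2}e^{\lambda(\eta-d_*)/2}\,dt.$$
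The left side is nondecreasing in $\lambda$, while the right side tends to zero. Both sets are therefore null. Hence $d=d_*$ almost everywhere on $(-1,\infty)$, and everywhere there because $d_*$ is continuous and $d$ is piecewise monotone. $\square$

## 4. Coverage accuracy

We return to a sample of size $n$, and assume that

(i) $f$ is bounded, has two continuous derivatives near $x$, and $f(x)>0$.

**Theorem 3.** *Under* (i), *there is a constant $C$, depending only on $f$ and $x$, such that the Wald interval with kernel $K_*$ satisfies*
$$\sup_{0<\alpha<1}\bigl|\mathrm{pr}\{f(x)\in W_\alpha\}-\alpha\bigr|\le C(n^{-1}+h+nh^3)\tag{5}$$
*for all $n\ge1$ and $0<h\le1$.*

The proof is in Appendix 2. No negative power of $nh$ occurs in (5), and the usual condition $nh\to\infty$ is not needed. For $h=O(n^{-1})$ the estimator is inconsistent and the interval does not shrink, yet its coverage error is $O(n^{-1})$.

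The terms $h$ and $nh^3$ reflect the tails of $K_*$, which allow a bias of order $h$. We next give up exactness in order to recover a bias of order $h^2$.

## 5. Compactly supported kernels

Fix an integer $k\ge1$, and suppose that

(ii) $K$ is an infinitely differentiable, symmetric probability density with compact support;

(iii) $\rho_j(K)=\rho_j(K_*)$ for $1\le j\le2k+1$;

(iv) $\int u^2K^2(u)\,du=3\int u^2K(u)\,du$.

For fixed $n$ the variance of $\hat f(x)$ contains the further term $-f(x)^2/n$. We evaluate this at the hypothesised value, and define
$$\tilde W_\alpha=\bigl[\theta:\ \{\hat f(x)-\theta\}^2\le z^2\{\hat f(x)/(nh)-\theta^2/n\}\bigr].$$
The endpoints are the roots of a quadratic. No moments or density derivatives have to be estimated.

**Theorem 4.** *For every $k$ there is a kernel satisfying* (ii)–(iv). *Let $h\to0$ and $nh\to\infty$. Under* (i)–(iii), *uniformly in $\alpha$,*
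$$\mathrm{pr}\{f(x)\in\tilde W_\alpha\}=\alpha+O\{(nh)^{-k}+nh^5+h^2\}.\tag{6}$$
*If also* (iv) *holds and $f$ has four continuous derivatives near $x$, then, uniformly in $\alpha$,*
$$\mathrm{pr}\{f(x)\in\tilde W_\alpha\}=\alpha+O\{(nh)^{-k}+nh^5+h^2(nh)^{-1/2}\}.\tag{7}$$

The bounds are proved in Appendix 2, and the kernel is constructed in Appendix 3.

With a second order kernel, Chen's partial Bartlett correction has error $O\{(nh)^{-2}+nh^5\}$. The last term in (7) is the geometric mean of these two terms. For $k\ge3$, the bound (7) is therefore never of larger order than his at the same bandwidth, and is of smaller order when $h=o(n^{-3/7})$.

With $h=n^{-k/(k+2)}$, (6) gives an error of $O(n^{-2k/(k+2)})$, whose exponent approaches $2$ as $k$ grows. For second order kernels Chen obtained $n^{-2/3}$ without correction, $n^{-8/7}$ with the partial correction, and $n^{-4/3}$ with the full correction when the bias is known. As in his results, the faster rates use smaller bandwidths and hence longer intervals.

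## 6. A numerical comparison

Table 1 gives coverages in the local Poisson model. For the uniform kernel on $[-\frac12,\frac12]$, $S_\lambda$ is Poisson, so the entries are finite sums of Poisson probabilities. The empirical likelihood ratio statistic is then the Poisson deviance, except that it is infinite when $S_\lambda=0$. The two kernels give estimators of equal variance. The model has no bias, which favours $K_*$.

Table 1. *Coverage of nominal* 95% *intervals in the local Poisson model*

| | $\lambda=1$ | $\lambda=2$ | $\lambda=5$ | $\lambda=10$ |
|---|---|---|---|---|
| Empirical likelihood, uniform kernel | 0·613 | 0·848 | 0·928 | 0·944 |
| Wald, uniform kernel | 0·632 | 0·864 | 0·870 | 0·926 |
| Wald, kernel $K_*$ | 0·950 | 0·950 | 0·950 | 0·950 |

## 7. Conclusion

The coverage error caused by a small effective sample size can be removed by the kernel alone. It vanishes in the local Poisson model for essentially one pair $(K,d)$, and can be reduced to any power of $(nh)^{-1}$ with compactly supported kernels. Theorem 1 and the Corollary involve only the measures of level sets, so they hold in any dimension. In dimension three or more, the radial rearrangement of $K_*$ has a finite second moment.

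The gain has a price in efficiency. Our kernels have $\rho_3/\rho_2^2=3$, against $15/14$ for the Epanechnikov kernel, and a larger bias constant at equal variance. We have not optimised this constant, and do not claim better performance at the sample sizes simulated by Chen. Nor have we determined whether further exact pairs arise when a scale factor depending on $\lambda$ is allowed.

## Appendix 1

### Proof of Theorem 2

*Step 1: Exponential moments.* Put $\eta_0=\min\{d(-1),d(1),1\}$. Then
$$\mathrm{pr}(|\bar Z_m|>1)\le\mathrm{pr}(\chi_1^2\ge m\eta_0)\le e^{-m\eta_0/2}.$$
Let $\pi_m=\mathrm{pr}(|Z|>3m)$, so that $m\pi_m\to0$. The event $|\bar Z_m|>1$ occurs if exactly one summand exceeds $3m$ in modulus and the others have a sum of modulus at most $m$. By Chebyshev's inequality this has probability at least $m\pi_m(1-m\pi_m-m^{-1})$. Hence $\pi_m$ decays exponentially, and $\Lambda$ is finite near zero.

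*Step 2: Tail expansions.* For $t$ near zero, define
$$\Lambda'(s)=t,\qquad v(t)=\Lambda''(s),\qquad\sigma=v^{1/3},\qquad w=\operatorname{sgn}(t)\,[2\{st-\Lambda(s)\}]^{1/2}.$$
These functions are analytic in $t$, with $w=t+O(t^2)$ and $(w^2)''=2\sigma^{-3}$. Primes on them denote derivatives in $t$.

Tilt the distribution of $Z$ by $e^{sZ}$. Its standardised third and fourth cumulants become $\gamma_3=v'v^{-1/2}$ and $\gamma_4=v''+v'^2/v$. Put
$$g=\frac{w}{sv^{1/2}}=\sigma^{-3/2}\frac{dt}{dw},\qquad a=\frac{\gamma_4}{8}-\frac{5\gamma_3^2}{24}=\frac38\sigma^2\sigma''.$$
We regard $g$ and $a$ as functions of $w$; note that $g(0)=1$.

Let $P_m(t)$ be $\mathrm{pr}(\bar Z_m\ge t)$ for $t>0$ and $\mathrm{pr}(\bar Z_m\le t)$ for $t<0$. We use two results of Bahadur & Ranga Rao (1960), for fixed small $t\ne0$ and $m\to\infty$. If $Z$ is nonlattice, then
$$P_m(t)=\frac{\phi(m^{1/2}w)}{m^{1/2}|w|}\,(g+R_m),\qquad R_m\to0.\tag{A1}$$
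If the tilted distribution satisfies Cramér's condition, the expansion continues, and
$$mR_m\to g\Bigl(a-\frac{\gamma_3}{2sv^{1/2}}-\frac1{s^2v}\Bigr)=ga+\frac{d}{dw}\Bigl(\frac gw\Bigr).\tag{A2}$$
For $t>0$ this coefficient is obtained by integrating $\exp\{-s(mv)^{1/2}y\}$ over $y>0$ against the Edgeworth expansion of the standardised tilted sum. The case $t<0$ follows by a change of sign.

*Step 3: Two identities.* An atom of $\bar Z_m$ would give an atom of $m\,d(\bar Z_m)$, so there are none, and (A1) applies. The set $\{d\le\eta\}$ is an interval whose endpoints $t_-\le0\le t_+$ tend to zero with $\eta$. The probability that $\bar Z_m$ lies outside it tends to zero, so $t_\pm\ne0$ by the central limit theorem. Also
$$P_m(t_-)+P_m(t_+)=\mathrm{pr}(\chi_1^2>m\eta)=\frac{\phi\{(m\eta)^{1/2}\}}{(m\eta)^{1/2}}\Bigl\{2-\frac{2}{m\eta}+O(m^{-2})\Bigr\}.\tag{A3}$$

Comparison with (A1) shows that the smaller of $w(t_-)^2$ and $w(t_+)^2$ equals $\eta$. If only one of them did, $g$ would equal $2$ at that endpoint, which is impossible for small $\eta$. Therefore $w(t_\pm)=\pm\eta^{1/2}$ for all small $\eta$. It follows that $d=w^2$ near zero, and that
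$$g(w)+g(-w)=2.\tag{A4}$$

The smooth map $t\mapsto w^2$ sends null sets to null sets, and $\chi^2_1$ is absolutely continuous. Thus the law of $\bar Z_m$ is absolutely continuous on a fixed neighbourhood of zero, which has positive probability for large $m$. Every tilted version of this law has an absolutely continuous component. By the Riemann–Lebesgue lemma, the tilted distributions of $Z$ satisfy Cramér's condition.

We may now insert (A2) in (A3). By (A4), the values of $d(g/w)/dw$ at $w$ and $-w$ add up to $-2/w^2$. What remains is
$$(ga)(w)+(ga)(-w)=0.\tag{A5}$$

Write $[t^j]$ for the coefficient of $t^j$. For analytic $F$, a change of variable in Cauchy's formula gives $[w^j](F\,dt/dw)=[t^j]\{F\,(t/w)^{j+1}\}$. Hence (A4) and (A5) imply
$$[t^j]\{\sigma^{-3/2}(t/w)^{j+1}\}=0\qquad(j=2,4,\ldots),\tag{A6}$$
$$[t^j]\{\sigma^{1/2}\sigma''(t/w)^{j+1}\}=0\qquad(j=0,2,\ldots).\tag{A7}$$

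*Step 4: The function $\sigma$ is linear.* Suppose instead that
$$\sigma=1+bt+c_qt^q+c_{q+1}t^{q+1}+\cdots,\qquad c=c_q\ne0,\quad q\ge2.$$
If $q$ is even, (A7) with $j=q-2$ gives $c=0$. So $q$ is odd and $q\ge3$.

First let $b\ne0$. Since $\sigma^{1/2}(t/w)^q=1+\frac12(q+1)bt+O(t^2)$, equation (A7) with $j=q-1$ gives
$$c_{q+1}+\tfrac12(q-1)bc=0.\tag{A8}$$
Put $\sigma_0=1+bt$. Integrating $2\sigma^{-3}$ twice, we have
$$\frac{w^2}{t^2}=\frac1{\sigma_0}-\frac{6B}{q+2}+O(t^{q+2}),\qquad B=\frac{c\,t^q}{q+1}+\frac{(c_{q+1}-4bc)\,t^{q+1}}{q+3}.$$
Consequently
$$\sigma^{-3/2}(t/w)^{q+2}=\sigma_0^{(q-1)/2}-\tfrac32\sigma_0^{(q-3)/2}(c+c_{q+1}t)t^q+3\sigma_0^{(q+1)/2}B+O(t^{q+2}).$$
The first term is a polynomial of degree less than $q+1$. Thus (A6) with $j=q+1$ reduces to
$$(q+1)c_{q+1}+\tfrac12(q-1)^2bc=0.$$
With (A8) this gives $(q-1)bc=0$, a contradiction.

Now let $b=0$. Put $A=2/\{(q+1)(q+2)\}$, $N=q+\frac12$ and
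$$\tau=[t^{2q}]\sigma^{-3}=6c^2-3c_{2q}.$$
The first nonconstant terms of $\sigma^{-3}$ and $w^2/t^2$ are $-3ct^q$ and $-3Act^q$. Equation (A7) with $j=2q-2$ reads
$$2q(2q-1)c_{2q}+\tfrac12q(q-1)c^2\{1+3(2q-1)A\}=0.$$
Hence $c_{2q}<0$ and $\tau>6c^2$. On the other hand, (A6) with $j=2q$ reads
$$\frac{q\tau}{2(q+1)}=9c^2\bigl\{\tfrac18+\tfrac12NA-\tfrac12N(N+1)A^2\bigr\}\le\tfrac94c^2,$$
where we used $NA(1-NA)\le\frac14$. Since $q\ge3$, this gives $\tau\le6c^2$, again a contradiction.

Therefore $\sigma=1+bt$. Integration of $ds/dt=\sigma^{-3}$ yields $\sigma^{-2}=1-2bs$, and so $\Lambda''(s)=\sigma^3=(1-2bs)^{-3/2}$. For $b=0$, $Z$ is standard normal. For $b\ne0$, it is distributed as $b(S^*_\lambda-\lambda)$ with $\lambda=b^{-2}$. $\square$

## Appendix 2

### Derivation of the bounds (5), (6) and (7)

Here $C$ and $c$ denote positive constants that do not depend on $n$, $h$ or $\alpha$.

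*Preliminaries.* We use Esseen's inequality (Feller, 1971, § XVI.3). If $F$ and $G$ are distribution functions with characteristic functions $\varphi_F$ and $\varphi_G$, and $G$ has a bounded density, then
$$\sup|F-G|\le\frac1\pi\int_{-T}^T\frac{|\varphi_F(\xi)-\varphi_G(\xi)|}{|\xi|}\,d\xi+\frac{24\sup G'}{\pi T}.$$
We combine it with $|e^{x_1}-e^{x_2}|\le|x_1-x_2|\max(|e^{x_1}|,|e^{x_2}|)$.

Put $M=\max(1,|\xi|)$ and $r(\xi)=\min(\xi^2,|\xi|^{1/2})$. From the form of $\nu$, the set $\{\frac12\le MK_*\le1\}$ has measure at least $cM^{1/2}$. It lies in $|u|\le M^{1/2}$, and on it $1-\cos(\xi K_*)\ge c\xi^2/M^2$. Hence
$$-\operatorname{Re}\psi(\xi)\ge\int_{|u|\le M^{1/2}}[1-\cos\{\xi K_*(u)\}]\,du\ge c\,r(\xi).\tag{A9}$$

Let $y_\pm$ be as in (2). For $\lambda\ge\frac12$, $|\delta|\le\lambda/2$ and any $\Delta$, we claim that, uniformly in $z$,
$$\mathrm{pr}(y_-\le S^*_{\lambda+\delta}+\Delta\le y_+)=\alpha+z\phi(z)\frac{2\delta+3\Delta}{\lambda}+O\Bigl(\frac{|\Delta|}{\lambda^2}+\frac{\delta^2+\Delta^2}{\lambda}\Bigr).\tag{A10}$$
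By (2) and (4), the derivatives of the left side in $\delta$ and $\Delta$ at the origin are, respectively,
$$2\phi(z)(y_-^{-1/2}-y_+^{-1/2})=\frac{2z\phi(z)}{\lambda},\qquad \lambda\phi(z)(y_-^{-3/2}-y_+^{-3/2})=\phi(z)\Bigl(\frac{3z}\lambda+\frac{z^3}{\lambda^2}\Bigr).$$
Fourier inversion, (A9) and $|\psi(\xi)|\le|\xi|$ bound all second derivatives by $C\int|\xi|e^{-c\lambda r(\xi)}d\xi\le C/\lambda$. This proves (A10).

Finally, put $p=hf(x)$ and $\bar f(y)=\{f(x+y)+f(x-y)\}/\{2f(x)\}$. Condition (i) gives $|\bar f(y)-1|\le C\min(y^2,1)$. For symmetric $K$, the characteristic function of $S$ is $(1+\zeta)^n$, where
$$\zeta(\xi)=p\int\{e^{i\xi K(u)}-1\}\bar f(hu)\,du .$$

*Proof of* (5). We may assume that $n$ is large and $h$ is small. Since $\int K_*=1$ and $K_*\le(2\pi u^2)^{-1}$,
$$|\zeta|^2\le Cp^2\min(\xi^2,|\xi|)=Cp^2M^{1/2}r(\xi).$$
If $hM^{1/2}$ is below a sufficiently small constant, (A9) gives $\operatorname{Re}\zeta\le-cp\,r(\xi)$. In that range
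$$|1+\zeta|^n\le e^{-c\lambda r(\xi)},\qquad n\log(1+\zeta)=\lambda\psi(\xi)+\lambda H(\xi)+O\{\lambda h\min(\xi^2,|\xi|)\},$$
where $H(\xi)=\int(e^{i\xi K_*}-1)\{\bar f(hu)-1\}\,du$. Put $\beta=\int K_*(u)\{\bar f(hu)-1\}\,du$. Because $\int K_*\min(h^2u^2,1)\,du\le Ch$ and $\int u^2K_*^2<\infty$,
$$|\beta|\le Ch,\qquad|H(\xi)|\le Ch|\xi|,\qquad|H(\xi)-i\beta\xi|\le Ch^2\xi^2.$$

If $\lambda\le1$, compare $S$ with $S^*_\lambda$, taking $T=n\lambda^{-2}$. This is allowed, since $hT^{1/2}=O(n^{-1/2})$. The exponents differ by at most $C\lambda h|\xi|$. Also $\int e^{-c\lambda r}\le C\lambda^{-2}$, which bounds the density of $S^*_\lambda$ as well. The distribution functions therefore differ by at most $C(h/\lambda+n^{-1})\le C/n$, and Theorem 1 gives (5).

If $\lambda>1$, compare $S$ with $S_\lambda^*+\lambda\beta$, taking $T=1/h$. The exponents differ by at most $C\lambda h\xi^2$, and the density of $S^*_\lambda$ is bounded by $C$. The distribution functions therefore differ by at most $Ch$. By (A10) with $\delta=0$, the shift $\lambda\beta$ changes the coverage by $O(h+\lambda h^2)$. This gives (5). $\square$

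*Proof of* (6) *and* (7). Put $\lambda'=\lambda(1-p)$ and $S'=S-\lambda p$. Then $f(x)\in\tilde W_\alpha$ if and only if $(S'-\lambda')^2\le z^2S'$.

Choose $\delta$ and $\Delta$ so that $S^*_{\lambda'+\delta}+\Delta$ has the mean and variance of $S'$:
$$\delta=\operatorname{var}(S)-\lambda',\qquad\Delta=E(S')-\operatorname{var}(S).$$
Both are $O(\lambda h^2)$, since $\bar f(hu)=1+O(h^2)$ on the support of $K$. The difference between the two log characteristic functions is
$$D(\xi)=n\log(1+\zeta)-i\xi\lambda p-(\lambda'+\delta)\psi-i\xi\Delta .$$
It is analytic on the complex disc $|\xi|\le\frac14$ and has a zero of order at least three at the origin. Uniformly on this disc,
$$n\log(1+\zeta)=\lambda(\psi_K-\tfrac12p\psi_K^2)+O(\lambda h^2).$$
The identity $\frac12\psi^2=\psi-i\xi$ gives $i\xi\lambda p+\lambda'\psi=\lambda(\psi-\frac12p\psi^2)$. Hence
$$D=\lambda(\psi_K-\psi)\{1-\tfrac12p(\psi_K+\psi)\}+D_1,$$
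where $D_1$ is analytic and $O(\lambda h^2)$ on the disc. By (iii), $\psi_K-\psi=O(|\xi|^{2k+2})$. Thus $D_1$ also has a zero of order at least three, and Schwarz's lemma gives
$$|D(\xi)|\le C\lambda(|\xi|^{2k+2}+h^2|\xi|^3)\qquad(|\xi|\le\tfrac14).$$

The derivative of $K$ is nonzero on some interval. Taylor expansion near $\xi=0$, continuity and the Riemann–Lebesgue lemma give $\int\{1-\cos(\xi K)\}\ge c\min(\xi^2,1)$ for all real $\xi$. Since $|\zeta|\le Cp\min(|\xi|,1)$, we have
$$|1+\zeta|^n\le\exp\{-c\lambda\min(\xi^2,1)\}.$$
By (A9), the characteristic function of $S^*_{\lambda'+\delta}$ obeys the same bound. Esseen's inequality with $T=\lambda^k$ now shows that the distribution functions of $S'$ and $S^*_{\lambda'+\delta}+\Delta$ differ by
$$O(\lambda^{-k}+h^2\lambda^{-1/2}).$$
Applying (A10) with $\lambda'$ in place of $\lambda$ adds $O(h^2+\lambda h^4)$. This proves (6).

For (7), put $\varepsilon=h^2f''(x)/\{2f(x)\}$ and $\kappa_j=\int u^2K^j$. Then $\bar f(hu)=1+\varepsilon u^2+O(h^4)$, so that
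$$\delta=\lambda\{\varepsilon\kappa_2+O(h^3)\},\qquad\Delta=\lambda\{\varepsilon(\kappa_1-\kappa_2)+O(h^3)\}.$$
By (iv), $2\delta+3\Delta=O(\lambda h^3)$. The contribution of (A10) is therefore $O(h^3+h^2/\lambda+\lambda h^4)$. Since
$$h^3\le h^{8/3}=(h^2\lambda^{-1/2})^{2/3}(\lambda h^4)^{1/3},$$
we obtain (7). $\square$

## Appendix 3

### Construction of a kernel satisfying (ii)–(iv)

Let $J=2k+1$ and $\Omega=\{1\le|u|\le2\}$. Choose a smooth, even, nonnegative and nonzero function $\chi$ supported in the interior of $\Omega$. The map
$$(a_1,\ldots,a_J)\mapsto\Bigl\{\int_\Omega\Bigl(K_*+\chi\sum_{i=1}^Ja_iK_*^{i-1}\Bigr)^j\Bigr\}_{1\le j\le J}$$
has Jacobian $(j\int\chi K_*^{i+j-2})$ at the origin. Apart from the factors $j$, this is the Gram matrix of linearly independent functions, so it is nonsingular.

The inverse function theorem therefore provides $\epsilon>0$ with the following property. If a function equals $K_*$ on $\Omega$, and its $\rho_1,\ldots,\rho_J$ are within $\epsilon$ of those of $K_*$, then it can be made to satisfy (iii) by a smooth even correction supported in $\Omega$. The corrected function lies between $K_*/2$ and $2K_*$ on $\Omega$.

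Take smooth, even, compactly supported functions $L_m$ with $0\le L_m\le K_*$ and $L_m=K_*$ on $m^{-1}\le|u|\le m$. As $m\to\infty$, we have $\rho_j(L_m)\to\rho_j(K_*)$ and $\int u^2L_m\to\infty$, while $\int u^2L_m^2$ stays bounded. Fix $m\ge2$ so large that the moment errors are below $\epsilon/2$, and that
$$Q(L)=\int u^2(L^2-3L)\,du<-1$$
for every function $L$ obtained from $L_m$ by a correction within the above bounds.

Let $\omega\ge0$ be smooth, with support in $[0,1]$ and $\int(\omega^2-3\omega)>0$. Add to $L_m$ the function $\omega\{(|u|-R)/\eta\}$, where $R\ge R_0$ and $R_0$ lies beyond the support of $L_m$. This increases $\rho_j$ by $2\eta\int\omega^j$, whatever the value of $R$. It changes $Q$ by
$$2\eta\int_0^1(R+\eta y)^2\{\omega^2(y)-3\omega(y)\}\,dy.\tag{A11}$$

Choose $\eta>0$ so small that the increases in $\rho_1,\ldots,\rho_J$ are below $\epsilon/2$ and that (A11) is below $1$ at $R=R_0$. After correction on $\Omega$, conditions (ii) and (iii) hold for every $R\ge R_0$. The resulting value of $Q$ is continuous in $R$, is negative at $R_0$, and tends to infinity with $R$. It vanishes for some $R$, which gives (iv). $\square$

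## References

Bahadur, R. R. & Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31**, 1015–27.

Bar-Lev, S. K., Bshouty, D. & Letac, G. (2002). Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide. *Ann. Statist.* **30**, 1524–34.

Bar-Lev, S. K. & Hoessly, L. (2026). Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

Blæsild, P. & Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. *Scand. J. Statist.* **12**, 193–202.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Am. Statist. Assoc.* **113**, 767–79.

Chen, S. X. (1996). Empirical likelihood confidence intervals for nonparametric density estimation. *Biometrika* **83**, 329–41.

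Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika* **67**, 59–63.

Feller, W. (1971). *An Introduction to Probability Theory and its Applications*, **2**, 2nd ed. New York: Wiley.

Ferguson, T. S. & Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. *Ann. Math. Statist.* **43**, 1634–43.

Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* **22**, 215–32.

Shuster, J. (1968). On the inverse Gaussian distribution function. *J. Am. Statist. Assoc.* **63**, 1514–6.
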